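# Overdetermined Quasi-Self-Concordant Optimization with Polylogarithmic Dependence on the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $\sum_{i=1}^n f((Ax-b)_i)$ subject to $Nx=v$, where $f$ is $C$-quasi-self-concordant and $A$ is an $n\times d$ matrix with $n\gg d$. Ene, Nguyen and Vladu solve this problem with $\widetilde O(CR\,d^{1/3})$ linear system solves, where $R$ is an $\ell_\infty$ diameter. Each solve reads all of $A$. For every fixed $\gamma>0$, we give an algorithm with running time $\widetilde O((d^{1+\gamma}/s)^{1/3}\,\mathrm{nnz}(A)+\mathrm{poly}(d))$, where $s$ is the average number of nonzeros per row. The dependence on $CR$ is only polylogarithmic. The same bound holds for all Lipschitz convex losses, and hence for linear programming. The algorithm averages the solutions of a growing relaxation, and uses Lewis weights and group testing to find the rows that must be added without reading the whole matrix.

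## 1 Introduction

Quasi-self-concordant (QSC) losses [Bac10] include the logistic, exponential and regularized $\ell_p$ losses. Fitting a linear model with such a loss leads to the problem

$$\min_{x\in\mathbb R^d,\ Nx=v}\ h(x):=\sum_{i=1}^n f_i\big((Ax-b)_i\big),\tag{1}$$

with $A\in\mathbb R^{n\times d}$ and $N\in\mathbb R^{m\times d}$. When $n$ is far larger than $d$, the main expense is reading the $\mathrm{nnz}:=\mathrm{nnz}(A)$ nonzero entries of $A$.

For this regime, Ene, Nguyen and Vladu [ENV25] gave a high-precision algorithm that solves $\widetilde O(CR\,d^{1/3})$ weighted least squares problems. Here $C$ is the QSC parameter and $R$ is the $\ell_\infty$ radius of the initial level set. The factor $CR$ counts the trust regions that the method must cross. It is large for nearly separable logistic regression, and for any smoothing of a nonsmooth loss. Interior point methods avoid this factor, but their cost on sparse matrices scales with $\sqrt d$. This suggests a question:

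*Can the cube-root dependence on $d$ be kept while the dependence on $CR$ becomes polylogarithmic?*

For sufficiently tall matrices the answer is yes, up to an arbitrarily small loss in the exponent. Once the rows have polynomially many nonzeros, the exponent even drops below $1/3$.

### 1.1 Our contributions

Fix $\gamma\in(0,1]$, let $s=\mathrm{nnz}/n$, and write

$$\mathcal T=\Big(\frac{d^{1+\gamma}}{s}\Big)^{1/3}\mathrm{nnz}+\mathrm{poly}(d).$$

The degree of the polynomial depends only on $\gamma$.

**Theorem 1.1.** *Let each $f_i$ be $C$-QSC and let $x^*$ minimize (1). Suppose we are given a feasible $x^{(0)}$, a number $R\ge\|Ax^{(0)}-Ax^*\|_\infty$, and a number $B\le h(x^*)$. A randomized algorithm finds, with high probability, a feasible $x$ with $h(x)\le h(x^*)+\varepsilon$ in time*

$$\mathcal T\cdot\mathrm{polylog}\Big(n,\ CR,\ \frac{h(x^{(0)})-B}{\varepsilon}\Big).$$

**Comparison to prior works:** With input-sparsity solvers, the main theorem of [ENV25] gives time $\widetilde O(CR\,d^{1/3}(\mathrm{nnz}+\mathrm{poly}(d)))$. Theorem 1.1 divides the leading term by $CR\,s^{1/3}d^{-\gamma/3}$. Running the accelerated methods of [CJJ+20, Doi23] in the Lewis weight norm, as [JLS22] do for the softmax, replaces $CR$ by $(CR)^{2/3}$, which is still polynomial. We also gain when $CR$ is constant. For example, if $s=\sqrt d$, our leading term is $d^{1/6+\gamma/3}\,\mathrm{nnz}$ in place of $d^{1/3}\,\mathrm{nnz}$.

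We derive Theorem 1.1 from a result that needs no smoothness.

**Theorem 1.2.** *Let each $f_i$ be convex and $1$-Lipschitz, with a subgradient oracle. Suppose we are given a feasible $x^{(0)}$ and a number $R$, and let $x^*$ be any feasible point with $\|Ax^{(0)}-Ax^*\|_\infty\le R$. A randomized algorithm finds, with high probability, a feasible $x$ with $h(x)\le h(x^*)+\varepsilon$ in time $\mathcal T\cdot\mathrm{polylog}(n,R/\varepsilon)$.*

This covers $\ell_1$ and quantile regression. It also covers linear programs, by placing a hinge penalty on each constraint. The penalty weight enters only through logarithms.

**Comparison to prior works:** To our knowledge, the best published leading terms for tall linear programs are $\sqrt d\,\mathrm{nnz}$ [LS15] and $nd$ [BLSS20]. The latter was extended to empirical risk minimization in [LPT+25]. Our leading term is polynomially smaller than the first for every $\gamma<1/2$. It is smaller than the second whenever $s<d^{1-\gamma/2}$.

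**Limitations:** The algorithm accesses individual rows of $A$, so it is not a black-box reduction to a linear system solver. It uses fast rectangular matrix multiplication, and the degree of the additive term is large and grows as $\gamma\to0$. The bound of [ENV25] can still be better when $n$ is only moderately larger than $d$, or when $CR\,s^{1/3}<d^{\gamma/3}$. We count real arithmetic operations and make no claim about practical performance.

### 1.2 Related work

QSC minimization with $n^{1/3}$ dependence is due to [ABS21], who build on the width reduction of [CKM+11]. Lewis weight overestimates were used to replace $n$ by $d$ in [JLS22, ENV25]. Sparsification gives input-sparsity time for certain losses of superlinear growth [JLLS24]. For maximum-margin classification, [KOS26] combine acceleration with reusable sketches.

Several of our ingredients have precedents:

- Solving a sample and adding violated rows is Clarkson's method [Cla95]. Removing violations by averaging follows [CKM+11].
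- Checking slacks at dyadic time scales with heavy-hitter sketches appears in [BLSS20].
- Our signed group sums are a CountSketch [CCF02]. Valiant [Val15] combined such sums with fast matrix multiplication to detect correlations.
- Sparsifying the difference from a reference point is Maurey's empirical method, used in this way by [CJST19].
- Our outer loop is a long-step method that relies on consecutive centers being close in $\ell_1$. Jiang, Kyng and Zöcklein [JKZ26] recently used this classical property to solve linear programs in matrix multiplication time. Our weight updates resemble the John ellipsoid iteration of [CCLY19].

### 1.3 Overview of our approach

An outer loop reduces (1) to $\widetilde O(1)$ residual problems. In each of them, a small constant error is allowed in every coordinate. The relevant vectors have entries of average size $\widetilde O(1)$ and maximum size $\widetilde O(d)$.

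To solve a residual problem, we cap the slopes of the losses at $\mathrm{poly}(d)$. The capped objective can be minimized from a sample of $\mathrm{poly}(d)$ rows. We then restore the true losses on violated rows, repeat $\widetilde O(d)$ times, and average the iterates. A violation that lasts for a $1/\rho$ fraction of the run matters only if its size is about $\rho$. So for each scale $\rho$, we need $\rho$ searches for entries of size $\rho$.

For $\rho\le T$, we search by multiplying with $A$. An entropy-like regularizer keeps the iterates between two such products at squared Hellinger-type distance about $1/T$.

For $\rho>T$, we test $k$ signed sums of rows. These sums are stored in a frame of $\widetilde O(d)$ rows sampled by Lewis weights. In this frame a query can be rounded to a $\widetilde O(d/\rho)$-sparse vector, so it reads only a $1/\rho$ fraction of the table.

Up to logarithmic factors and the additive term, the total cost is

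$$T\,\mathrm{nnz}+\frac{n\,\mathrm{nnz}}{kT}+kd^{1+\gamma}.$$

The three terms pay for full products, false positives, and the table. They balance at $k=n/T^2$ and $T=(d^{1+\gamma}/s)^{1/3}$.

## 2 Preliminaries

**Notation.** Operations on vectors act coordinatewise, and $f^*$ is the convex conjugate of $f$. We assume $m\le d\le n$ and that $A$ has no zero row.

Let $L=\log(n(2+R/\varepsilon))$, with $R$ and $\varepsilon$ as in Theorem 1.2. From now on $\widetilde O$ hides powers of $L$, and "w.h.p." means with failure probability $e^{-cL}$ for any desired constant $c$. Arithmetic operations, square roots, logarithms and derivative evaluations have unit cost.

**Quasi-self-concordant functions.** A function $f:\mathbb R\to\mathbb R$ is $C$-QSC if $|f'''|\le Cf''$. Then $f''$ changes by a factor of at most $e$ over any interval of length $1/C$.

**The subspace.** Let $V=\{Ax:Nx=0\}$. Shifting the losses by $Ax^{(0)}-b$ turns (1) into $\min_{z\in V}\sum_i f_i(z_i)$. We store a vector of $V$ through $x$, so evaluating its $i$-th entry costs $\mathrm{nnz}(a_i)$, where $a_i$ is row $i$ of $A$. Define the probability vector

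$$\pi_i=\frac1{2n}+\frac{\mathrm{nnz}(a_i)}{2\,\mathrm{nnz}}.$$

**Leverage scores and Lewis weights.** For $D\in\mathbb R^n_{>0}$, let

$$q_i(D)=\max\{z_i^2:\ z\in V,\ \langle D,z^2\rangle\le1\}.$$

This quantity is nonincreasing in $D$. The leverage scores $\mathrm{lev}_i(D)=D_iq_i(D)$ are invariant under scaling of $D$ and sum to at most $d$.

**Fact 2.1** ([CW13, NN13]). *In time $\widetilde O(\mathrm{nnz}+\mathrm{poly}(d))$ one can compute $\hat q$ with $q(D)\le\hat q\le2q(D)$ w.h.p.*

**Definition 2.2.** Let $U=\{z/\sigma:z\in V\}$ for some $\sigma\in\mathbb R^n_{>0}$, and let $\nu$ be a probability vector. The pair $(U,\nu)$ is *$K$-balanced* if $\nu\ge\pi/K$ and $\|u\|_\infty^2\le Kd\,\langle\nu,u^2\rangle$ for all $u\in U$.

The second condition says that $Kd\,\nu$ is an $\ell_\infty$ Lewis weight overestimate of total weight $Kd$. We will always have $1\le K=\widetilde O(1)$.

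Write $\|u\|_\nu=\langle\nu,|u|\rangle$. Since $\langle\nu,u^2\rangle\le\|u\|_\infty\|u\|_\nu$, every $u\in U$ satisfies

$$\langle\nu,u^2\rangle\le Kd\,\|u\|_\nu^2,\qquad \|u\|_\infty\le Kd\,\|u\|_\nu.\tag{2}$$

By the first condition, evaluating $u$ on a set $X$ of rows costs $O(K\nu(X)\,\mathrm{nnz})$.

**Fact 2.3** (matrix Chernoff bound [Tro12]). *Let $(U,\nu)$ be $K$-balanced, and let $S$ be a list of $r=\Theta(KdL)$ independent draws from $\nu$. W.h.p., $\|u_S\|_2^2/r$ is within a factor $2$ of $\langle\nu,u^2\rangle$ for all $u\in U$.*

On this event, orthogonalizing the sampled matrix takes $\widetilde O(\mathrm{poly}(d))$ time. It gives a basis $W=\mathrm{diag}(\sigma)^{-1}AZ$ of $U$, with rows $w_i$, such that

$$W_S^\top W_S=rI,\qquad \tfrac12\|x\|_2^2\le\langle\nu,(Wx)^2\rangle\le2\|x\|_2^2,\qquad \|w_i\|_2^2\le2Kd\le r.\tag{3}$$

We call $(S,W)$ a *sampled basis*. Only the small matrix $Z$ is stored, and $W$ is never formed.

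**Rectangular matrix multiplication.**

**Fact 2.4** ([LR83]; see also [HP98]). *For every $\gamma>0$ there is a $c$ such that a $d^c\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(d^{c+1+\gamma})$ operations.*

By splitting into blocks, a $k\times d$ matrix can be multiplied by a $d\times\widetilde O(d)$ matrix in time $\widetilde O(kd^{1+\gamma}+\mathrm{poly}(d))$.

## 3 Finding Large Entries with Lewis Weights

Fix a $K$-balanced pair $(U,\nu)$ and an integer $1\le k\le n$. We want to list the large entries of a vector $u\in U$, given a nearby reference vector $u^0\in U$. Distance is measured by

$$\chi(u,u^0)=\Big\langle\nu,\ \frac{(u-u^0)^2}{1+|u^0|+|u-u^0|}\Big\rangle,$$

which is convex in $u$.

### 3.1 Algorithm

By (3), every $\delta\in U$ equals $WW_S^\top\delta_S/r$. The algorithm rounds the coefficient vector $\delta_S$ to a sparse one and applies a precomputed table to it.

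> **Algorithm 1: search structure**
>
> **Preprocess.** Draw a sampled basis $(S,W)$. Build $\Theta(L)$ independent matrices $\Sigma\in\{0,\pm1\}^{k\times n}$. Each assigns every row of $A$, independently, to a uniform group with a uniform sign. Store the tables $\Sigma WW_S^\top/r$.
>
> **Reference**$(u^0)$. Compute $u^0$ and sort its entries by absolute value.
>
> **Query**$(u,\lambda)$.
>
> 1. Set $X=\{i:|u^0_i|>\lambda/2\}$, $\delta=u-u^0$, $p=\delta_S$, $a=\|p\|_1/r$ and $\zeta=\lambda\min\{1,a\}/8$.
> 2. For each $\Sigma$, independently:
>    - Form $\hat p$ as follows. Keep $p_j$ if $|p_j|\ge\zeta$. Otherwise replace it by $\zeta\,\mathrm{sign}(p_j)$ with probability $|p_j|/\zeta$, and by $0$ with the remaining probability.
>    - Define $\hat\delta=WW_S^\top\hat p/r$, and let $\xi$ be $\hat\delta$ with its entries on $X$ set to zero.
>    - Compute $\Sigma\xi$ by applying the table to $\hat p$ and subtracting the contribution of $X$.
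>    - Mark all rows in the groups $j$ with $|(\Sigma\xi)_j|\ge\lambda/4$.
> 3. Evaluate $u$ on $X$ and on the marked rows. Return the entries with $|u_i|\ge\lambda$.

### 3.2 Analysis

Appendix A proves the following guarantee.

**Lemma 3.1.** *Preprocess takes time $\widetilde O(\mathrm{nnz}+kd^{1+\gamma}+\mathrm{poly}(d))$, and Reference takes time $\widetilde O(\mathrm{nnz}+\mathrm{poly}(d))$. Let $u,u^0,\lambda$ be independent of the structure's randomness, with $\|u\|_\nu,\|u^0\|_\nu\le4K$ and $1\le\lambda\le\widetilde O(d)$. Conditioned on (3), Query returns exactly $\{i:|u_i|\ge\lambda\}$ w.h.p., and its expected time is*

$$\widetilde O\Big(\frac1\lambda\Big(\mathrm{nnz}+kd+\frac{n\,\mathrm{nnz}}k\,\chi(u,u^0)\Big)+\mathrm{poly}(d)\Big).$$

## 4 Quasi-Self-Concordant Optimization

### 4.1 The residual solver

Call $g:\mathbb R\to\mathbb R$ *regular* if two conditions hold. First, the slopes of $g'$ lie between $e^{-O(L)}$ and $e^{O(L)}$. Second, any equation $\alpha_1a+\alpha_2g'(a)=\alpha_3$ can be solved exactly in $\widetilde O(1)$ time, provided that $\alpha_1,\alpha_2\ge0$ are not both zero and the solution has size at most $e^{O(L)}$. Lemma C.1 verifies this for the functions we use.

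A *residual problem* consists of a $K$-balanced pair $(U,\nu)$ and regular functions $g_i$. We require that for some $c\in\mathbb R^n_{\ge0}$ with $\langle\nu,c\rangle\le K$,

$$g_i(a)\ge|a|-c_i\ \text{ for all }a,\qquad g_i(a)\le c_i\ \text{ for }|a|\le1.\tag{4}$$

Let $\theta=1/6400$, $M=2d^3$ and $\beta=\theta/(c_0KL)$ for a large constant $c_0$. Let $T$ and $\bar T$ be the least powers of two with

$$T\ge\max\{(d^{1+\gamma}/s)^{1/3},\,1/\beta\},\qquad \bar T\ge\max\{T,\,4K^2d/\beta\},$$

and let $k=\lceil n/T^2\rceil$. Note that $\bar T=\widetilde O(d)$.

We smooth each $g_i$ and then cap its slope:

$$F_i(a)=\min_{|e|\le\beta}\Big\{g_i(a-e)+\frac M{2\beta}e^2\Big\},\qquad I_i=\{a:|F_i'(a)|\le M\},$$

$$F_i^\circ(a)=F_i(\mathrm{proj}_{I_i}a)+M\,\mathrm{dist}(a,I_i).$$

For $E\subseteq[n]$, let $F_i^E$ equal $F_i$ when $i\in E$ and $F_i^\circ$ otherwise. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(a)=\beta/(1+|a|)$. The relaxation associated with $E$ is

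$$\Phi_E(u)=\langle\nu,F^E(u)+\psi(u)\rangle,\qquad u\in U.$$

For $\rho=1,2,4,\dots,\bar T$, split the steps $1,\dots,\bar T$ into $\rho$ equal consecutive *$\rho$-blocks*. The $T$-blocks are called *epochs*.

> **Algorithm 2: ResidualSolver**
>
> 1. Preprocess the search structure, and set $E=\{i:0\notin I_i\}$.
> 2. For $t=1,\dots,\bar T$:
>    - Set $E_t=E$. Compute an approximate minimizer $u_t$ of $\Phi_{E_t}$ by Lemma B.1.
>    - If $t$ begins an epoch, call Reference$(u_t)$.
>    - For each $\rho$-block ending at $t$, let $\bar u$ be its average iterate. Add to $E$ all rows with $\mathrm{dist}(\bar u_i,I_i)\ge\beta\rho$. Find them by a full product if $\rho\le T$, and by Query$(\bar u,\beta\rho)$ otherwise.
> 3. Let $u$ be the average of all iterates. Let $u_i'$ minimize $g_i$ within distance $\beta(\log_2\bar T+2)$ of $u_i$.
> 4. Let $y'=(F^{E_{\bar T}})'(u_{\bar T})$. Correct it to a dual feasible vector $y$ as in Section B.1.

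Every row outside $E_1$ has $0\in I_i$. For such a row, $\mathrm{dist}(\bar u_i,I_i)\ge\beta\rho$ implies $|\bar u_i|\ge\beta\rho$, so the query finds it.

**Lemma 4.1.** *W.h.p., Algorithm 2 can be run in time $\widetilde O(\mathcal T)$. It returns $u\in U$, a vector $y$ with $\nu y\perp U$, and $u',y'\in\mathbb R^n$ such that each of*

$$\|u-u'\|_\infty,\qquad\|y-y'\|_\infty,\qquad\langle\nu,g(u')+g^*(y')\rangle,\qquad|\langle\nu,u'y'\rangle|$$

*is at most $\theta$.*

The proof is in Appendix B.

### 4.2 The outer loop

Appendix D reduces both theorems to losses satisfying the following assumption.

**Assumption 1.** For some $\varepsilon_0\le1$ with $\varepsilon_0\ge e^{-O(L)}$, we have $f_i(0)=0$ and $f_i'(a)=\phi_i(a)+\varepsilon_0a$. Here $\phi_i:\mathbb R\to[-1,1]$ is continuous and nondecreasing. It is linear between consecutive points of $\varepsilon_0\mathbb Z$, and can be evaluated in constant time.

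The outer loop keeps a box around a primal point and a box around a dual point. These boxes absorb the coordinatewise errors of the residual solver. Define

$$P_i(z,\sigma)=\tfrac12\big(f_i(z+\sigma)+f_i(z-\sigma)\big),\qquad Q_i(y,\tau)=\tfrac12\big(f_i^*(y+\tau)+f_i^*(y-\tau)\big),$$

$$\mathcal G(z,\sigma,y,\tau)=\sum_i\big(P_i(z_i,\sigma_i)+Q_i(y_i,\tau_i)\big).$$

The *gap* $\mathcal G$ is jointly convex, and it is nondecreasing in $\sigma,\tau\ge0$. Fenchel's inequality gives

$$P_i(z,\sigma)+Q_i(y,\tau)\ge zy+\sigma\tau.\tag{5}$$

A tuple is *feasible* if $z\in V$ and $y\perp V$. For a feasible tuple, weak duality shows that $z$ is within $\mathcal G$ of optimal.

Let $J=\Theta(L^2)$, with a large constant. A *state at level $\Delta$* is a feasible tuple with $\sigma,\tau>0$, gap at most $\Delta$, and

$$\sigma_i\tau_i\ge\frac{\Delta}{800J^2}\Big(\frac{\mathrm{lev}_i(\tau/\sigma)}d+\pi_i\Big)\quad\text{for all }i.\tag{6}$$

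All levels that occur will satisfy $e^{-O(L)}\le\Delta\le e^{O(L)}$.

One call to the residual solver halves the gap. For most rows, it also makes one of the two boxes as wide as a prescribed target.

**Lemma 4.2.** *Suppose we are given a state at level $\Delta$, and vectors $0\le\ell,\eta\le e^{O(L)}$ with $\langle\ell,\eta\rangle\le\Delta/8$. In time $\widetilde O(\mathcal T)$ we can find, w.h.p., a feasible tuple with gap at most $\Delta/2$ and radii $\sigma^+\ge\sigma/40$, $\tau^+\ge\tau/40$. Moreover, call row $i$ missed if $\sigma_i^+<\ell_i/4$ and $\tau_i^+<\eta_i/4$. Then the missed rows satisfy $\sum\ell_i\eta_i\le\Delta/800$.*

Repeating this step restores (6). All rounds below apply Lemma 4.2 to the same input state.

> **Algorithm 3: one phase, from a state at level $\Delta$**
>
> 1. Set $\mu=\Delta/800$, $D=\tau/(3200\sigma)$ and $\omega=\mathbf 1$. Declare all rows open.
> 2. Repeat $J$ times:
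>    - Estimate $q(D)$ by Fact 2.1. Let $\hat q$ be the coordinatewise minimum of all estimates made in this phase. Set $\hat\sigma_i^2=\mu(\hat q_i/d+\pi_i/D_i)$.
>    - Apply Lemma 4.2 with $(\ell_i,\eta_i)=(4\hat\sigma_i,\ 8\omega_iD_i\hat\sigma_i)$ on open rows and $(0,0)$ on the others.
>    - For each open row: if $\sigma_i^+\ge\hat\sigma_i$, close it. Otherwise, if $\tau_i^+\ge2D_i\hat\sigma_i$, double $D_i$ and reset $\omega_i=1$. Otherwise, double $\omega_i$.
> 3. Return the averages of the $J$ primal centers and of the $J$ dual centers, with radii $\hat\sigma/J$ and $D\hat\sigma/J$.

**Lemma 4.3.** *W.h.p., Algorithm 3 returns a state at level $\Delta/2$ in time $\widetilde O(\mathcal T)$.*

Both lemmas are proved in Appendix C. Appendix D constructs a first state and runs $O(L)$ phases, which gives Theorem 1.2. It then obtains Theorem 1.1 by clipping the derivatives of the QSC losses.

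## A Analysis of the Search Structure

We prove Lemma 3.1.

### A.1 Correctness

The entries of $\hat p-p$ are independent and have mean zero. Entry $j$ has variance at most $\zeta\min\{\zeta,|p_j|\}$.

We have $\hat\delta_i-\delta_i=\langle W_Sw_i/r,\ \hat p-p\rangle$, and (3) gives $\|W_Sw_i/r\|_2^2=\|w_i\|_2^2/r\le1$. So $\hat\delta_i$ has mean $\delta_i$ and variance at most $\zeta^2\le\lambda^2/64$.

Suppose that $|u_i|\ge\lambda$ and $i\notin X$. Then $|\delta_i|\ge\lambda/2$. By Chebyshev's inequality, $|\xi_i|\ge\lambda/4$ with probability at least $3/4$. In that case, at least one of the two signs for row $i$ gives its group a sum of magnitude at least $\lambda/4$.

Each copy therefore marks $i$ with probability at least $3/8$. The copies are independent given $S$, so w.h.p. every such row is marked. Step 3 discards all false positives.

### A.2 Runtime

Computing $\Sigma\,\mathrm{diag}(\sigma)^{-1}A$ takes time $O(\mathrm{nnz}+kd)$. Multiplying it by $ZW_S^\top/r$ with Fact 2.4 gives the preprocessing bound. The bound for Reference is immediate.

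Now consider a query, and write $\chi=\chi(u,u^0)$. By the Cauchy–Schwarz inequality,

$$\|\delta\|_\nu^2\le\chi\cdot\big(1+\|u^0\|_\nu+\|\delta\|_\nu\big)=O(K\chi).$$

The number $a$ is a mean of $r$ independent samples of $|\delta|$. By (2),

$$\mathbb E a^2\le\|\delta\|_\nu^2+\langle\nu,\delta^2\rangle/r\le2\|\delta\|_\nu^2.$$

Conditioning on (3) at most doubles this bound. Thus $\mathbb Ea^2=O(K\chi)$ and $\mathbb Ea=O(K)$.

*The table.* The expected support size of $\hat p$ is at most $8r\,\mathbb E\max\{1,a\}/\lambda=\widetilde O(d/\lambda)$. Applying the table and scanning the groups therefore costs $\widetilde O(kd/\lambda)$ in expectation.

*The set $X$.* Markov's inequality gives $\nu(X)\le8K/\lambda$. Evaluating $\hat\delta$ and $u$ on $X$ costs $\widetilde O(\mathrm{nnz}/\lambda+\mathrm{poly}(d))$.

*Marked rows.* Let $o_i=\min\{1,16\xi_i^2/\lambda^2\}$. Fix $\xi$ and the groups. By Chebyshev's inequality over the signs, a group is marked with probability at most the sum of $o_i$ over its rows. Averaging over the groups, row $i$ is marked with probability at most $o_i+\frac1k\sum_jo_j$. Since $\nu_j\ge1/(2nK)$, the expected marked mass is at most

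$$(1+2nK/k)\ \mathbb E\langle\nu,o\rangle.$$

For $i\in X$ we have $o_i=0$. For $i\notin X$ we have $1+|u_i^0|\le3\lambda/2$, so

$$o_i\le32\min\Big\{1,\frac{\delta_i^2}{\lambda^2}\Big\}+\frac{32(\hat\delta_i-\delta_i)^2}{\lambda^2}\le\frac{80}\lambda\cdot\frac{\delta_i^2}{1+|u_i^0|+|\delta_i|}+\frac{32(\hat\delta_i-\delta_i)^2}{\lambda^2}.$$

By (3), $\langle\nu,(\hat\delta-\delta)^2\rangle\le2\|\hat p-p\|_2^2/r$. Over the rounding, the right side has expectation at most $2\zeta a\le\lambda a^2/4$. Hence $\mathbb E\langle\nu,o\rangle=O(K\chi/\lambda)$.

Listing and evaluating the marked rows thus costs $\widetilde O(n\,\mathrm{nnz}\,\chi/(k\lambda))$ in expectation. ∎

## B Analysis of the Residual Solver

We begin with the scalar functions. The optimality condition for $e$ in the definition of $F_i$ shows that the inverse of $F_i'$ is

$$y\mapsto(g_i')^{-1}(y)+\beta\,\mathrm{proj}_{[-1,1]}(y/M).$$

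So $F_i'$ is $e^{O(L)}$-Lipschitz and $I_i$ is a nonempty compact interval. By regularity, both can be computed in $\widetilde O(1)$ time.

The derivative of $F_i^\circ$ is $F_i'$ clipped to $[-M,M]$, and it is $(M/\beta)$-Lipschitz. Hence $F_i^\circ$ and $F_i-F_i^\circ$ are convex. By (4),

$$|a|-c_i-1+(M-1)\,\mathrm{dist}(a,I_i)\ \le\ F_i^\circ(a)\ \le\ F_i(a)\ \le\ g_i(a).\tag{7}$$

Write $\Phi_t=\Phi_{E_t}$ and $\Phi_t^*=\min_U\Phi_t$. Since $E_t$ grows, the numbers $\Phi_t^*$ are nondecreasing. By (4) and (7), they lie in $[-K-1,K]$.

Fix a sampled basis $(S,W)$ that is independent of the search structure. Let $\delta_0=\beta/(20K^2d\bar T)$.

**Lemma B.1.** *In time $\widetilde O(d^2\nu(E)\,\mathrm{nnz}+\mathrm{poly}(d))$ we can find, w.h.p., a point at which the function $x\mapsto\Phi_E(Wx)$ has gradient norm at most $\delta_0$ and is within $\beta/\bar T$ of its minimum.*

*Proof.* Let $\mathcal B$ be the ball of radius $10K^2d$ around $0$. On its boundary, (2) and (3) give $\|Wx\|_\nu\ge7K$. So $\Phi_E(Wx)\ge\Phi_E(0)+4K$ there, and the minimum is attained in $\mathcal B$.

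Split the objective as

$$\Phi_E(u)=\langle\nu,F^\circ(u)+\psi(u)\rangle+\sum_{i\in E}\nu_i(F_i-F_i^\circ)(u_i).$$

Keep the second term, and replace the first by an average over independent draws from $\nu$.

On $\mathcal B$, the gradient of each sampled term has norm and Lipschitz constant $\widetilde O(\mathrm{poly}(d))$. Apply Hoeffding's inequality to each gradient coordinate on a net of $\mathcal B$ with $e^{\widetilde O(d)}$ points. With $\widetilde O(\mathrm{poly}(d))$ draws, the sampled gradient is within $\delta_0/2$ of the true gradient throughout $\mathcal B$, w.h.p. Differences of values from the origin are then preserved to within $1$. The sampled function therefore also has its global minimum in $\mathcal B$.

Run the ellipsoid method on the sampled function. Within $O(d^2\log(1/\alpha))$ steps it visits a point of $\mathcal B$ whose error is at most $\alpha$ times the range of the function on $\mathcal B$ [Bub15, Section 2.2]. The gradient is $e^{O(L)}$-Lipschitz. So for a suitable $\alpha=e^{-O(L)}$, that point has sampled gradient norm at most $\delta_0/2$.

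Stop at the first point of $\mathcal B$ with this property. Its true gradient has norm at most $\delta_0$, and by convexity its error is at most $20K^2d\,\delta_0=\beta/\bar T$. Each step reads only the sample and the rows in $E$. ∎

In particular $\Phi_t(u_t)\le K+1$. By (7) and convexity, every average $\bar u$ of iterates satisfies

$$\|\bar u\|_\nu+(M-1)\langle\nu,\mathrm{dist}(\bar u,I)\rangle\le4K,\qquad\|\bar u\|_\infty\le4K^2d\le\beta\bar T.\tag{8}$$

**Lemma B.2.** *For $t_0\le t$,*

$$\chi(u_t,u_{t_0})\le\frac4\beta(\Phi_t^*-\Phi_{t_0}^*)+\frac8{\bar T}.$$

*Proof.* Between $a_0$ and $a$ we have $\psi''\ge\beta/(1+|a_0|+|a-a_0|)$. Using this, convexity of the losses, and $\Phi_{t_0}\le\Phi_t$,

$$\frac\beta8\chi(u_t,u_{t_0})\le\frac{\Phi_{t_0}(u_t)+\Phi_{t_0}(u_{t_0})}2-\Phi_{t_0}\Big(\frac{u_t+u_{t_0}}2\Big)\le\frac{\Phi_t^*-\Phi_{t_0}^*}2+\frac\beta{\bar T}.\qquad∎$$

### B.1 Correctness

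Assume for now that every query is answered exactly.

*The primal point.* Fix $i\notin E_1$, and let $t_i$ be the last step with $i\notin E_{t_i}$. The steps $1,\dots,t_i-1$ form a disjoint union of at most $\log_2\bar T$ blocks, and none of these blocks added $i$ to $E$.

For each such block $\mathcal Q$, the sum $\sum_{t\in\mathcal Q}u_{t,i}$ is within $\beta\bar T$ of the interval $|\mathcal Q|I_i$. The same holds for the single step $t_i$, by (8) and $0\in I_i$. So the average $a$ of $u_{1,i},\dots,u_{t_i,i}$ satisfies

$$\mathrm{dist}(a,I_i)\le\beta\bar T(\log_2\bar T+1)/t_i.$$

Let $a'=\mathrm{proj}_{I_i}a$ and $\tilde u_i=u_i+(t_i/\bar T)(a'-a)$. Then $|\tilde u_i-u_i|\le\beta(\log_2\bar T+1)$. Since $F_i(a')\le F_i^\circ(a)$, convexity gives

$$F_i(\tilde u_i)\le\frac{t_i}{\bar T}F_i^\circ(a)+\frac1{\bar T}\sum_{t>t_i}F_i(u_{t,i})\le\frac1{\bar T}\sum_tF_i^{E_t}(u_{t,i}).$$

For $i\in E_1$, the same bound holds with $\tilde u_i=u_i$. The definitions of $F_i$ and $u_i'$ give $g_i(u_i')\le F_i(\tilde u_i)$. As $\psi\ge0$, we obtain

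$$\langle\nu,g(u')\rangle\le\Phi_{\bar T}^*+\beta,\qquad\|u-u'\|_\infty=O(\beta L).\tag{9}$$

*The dual point.* Let $p=y'+\psi'(u_{\bar T})$. Lemma B.1 gives $\|W^\top(\nu p)\|_2\le\delta_0$, and (8) gives $\|\psi'(u_{\bar T})\|_\infty=O(\beta L)$.

The matrix $H=W^\top\mathrm{diag}(\nu)W$ has eigenvalues in $[1/2,2]$. So $O(L)$ Richardson iterations find an $x$ whose residual $\varrho=W^\top(\nu p)-Hx$ has norm at most $\delta_0\min_i\nu_i$. This $x$ has $\|x\|_2\le4\delta_0$.

The residual can be removed exactly on the sampled rows. Indeed, $\varrho=W_S^\top(W_S\varrho/r)$ and $\|W_S\varrho/r\|_1\le\|\varrho\|_2$. This gives a vector $e$ supported on $S$ with $W^\top(\nu e)=\varrho$ and $\|e\|_\infty\le\delta_0$.

Set $y=p-Wx-e$. Then $\nu y\perp U$ and $\|y-y'\|_\infty=O(\beta L)$.

Since $F^{E_{\bar T}}\le g$, we have $g^*(y')\le y'u_{\bar T}-F^{E_{\bar T}}(u_{\bar T})$ in every coordinate. Therefore

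$$\langle\nu,g^*(y')\rangle\le\langle\nu,(y'-y)u_{\bar T}\rangle+\langle\nu,\psi(u_{\bar T})\rangle-\Phi_{\bar T}^*\le O(\beta KL)-\Phi_{\bar T}^*.\tag{10}$$

Adding (9) and (10) bounds $\langle\nu,g(u')+g^*(y')\rangle$ by $O(\beta KL)$.

Finally, (4) gives $|y_i'|\le g_i^*(y_i')+c_i$, so $\|y'\|_\nu=O(K)$ by (10). Hence

$$|\langle\nu,u'y'\rangle|\le\|u'-u\|_\infty\|y'\|_\nu+\|u\|_\nu\|y'-y\|_\infty=O(\beta KL).$$

For $c_0$ large enough, all four quantities in Lemma 4.1 are at most $\theta$.

### B.2 Runtime

*The relaxations.* By (4) and convexity, $|g_i'|\le4c_i$ on $[-1/2,1/2]$. So $|F_i'(0)|\le4c_i$, and $\nu(E_1)\le4K/M$.

By (8), each $\rho$-block adds mass at most $4K/((M-1)\beta\rho)$ to $E$. Summing over all blocks gives $\nu(E)=\widetilde O(d^{-3})$. The $\widetilde O(d)$ calls to Lemma B.1 therefore cost $\widetilde O(\mathrm{nnz}+\mathrm{poly}(d))$ in total.

*Full products.* There are fewer than $2T$ blocks with $\rho\le T$, and $T$ reference updates. Together with the final steps, they cost $\widetilde O(T\,\mathrm{nnz}+\mathrm{poly}(d))$.

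*Queries.* Consider the ideal run in which every query is answered exactly. Its queries are independent of the search structure, so Lemma 3.1 applies to them. By a union bound, the actual run coincides with the ideal run w.h.p.

Let $\chi_j$ be the largest value of $\chi(u_t,u^0)$ during epoch $j$. Lemma B.2 telescopes to $\sum_j\chi_j=\widetilde O(1)$.

For $\rho>T$, each epoch contains $\rho/T$ of the $\rho$-blocks. By convexity, their averages in epoch $j$ satisfy $\chi\le\chi_j$. The threshold is $\beta\rho\ge1$. So the queries at scale $\rho$ have total expected cost

$$\widetilde O\Big(\mathrm{nnz}+kd+\frac{n\,\mathrm{nnz}}{kT}+\mathrm{poly}(d)\Big).$$

There are $O(L)$ scales. Including preprocessing, the expected time is

$$\widetilde O\big(T\,\mathrm{nnz}+nd^{1+\gamma}/T^2+\mathrm{poly}(d)\big)=\widetilde O(\mathcal T).$$

Restart with fresh randomness whenever four times this bound is exceeded. W.h.p., one of $O(L)$ attempts finishes. This proves Lemma 4.1. ∎

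## C Analysis of the Outer Loop

Under Assumption 1, the slopes of $f_i'$ lie in $[\varepsilon_0,3/\varepsilon_0]$. Given targets $\ell,\eta\ge0$, we modify a loss so that it rewards a wide box. Dropping the row index, let

$$g(z)=\min_{0\le a\le\ell}\{P(z,a)-\eta a\}.$$

Then $f-\ell\eta\le g\le f$.

**Lemma C.1.** *The function $g$ is regular. For $z',y'$ of size at most $e^{O(L)}$, we can compute in $\widetilde O(1)$ time numbers $\sigma'\in[0,\ell]$ and $\tau'\in[0,\eta]$ such that*

$$P(z',\sigma')+Q(y',\tau')\le g(z')+g^*(y')+\ell\eta,\tag{11}$$

$$(\ell-\sigma')(\eta-\tau')\le g(z')+g^*(y')-z'y'.\tag{12}$$

*Proof.* The function $P(z,a)-\varepsilon_0z^2/2$ is jointly convex, so $g$ is $\varepsilon_0$-strongly convex. As a convex minimum of $(3/\varepsilon_0)$-smooth functions, $g$ is also $(3/\varepsilon_0)$-smooth.

Let $a$ attain the minimum at $z$, and put $z_\pm=z\pm a$. Then $g'(z)=\frac12(f'(z_+)+f'(z_-))$, and the optimality condition for $a$ is

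$$z_+=\min\{z_-+2\ell,\ (f')^{-1}(f'(z_-)+2\eta)\}.\tag{13}$$

Each endpoint is thus an increasing function of the other, and binary search evaluates it. To solve $\alpha_1z+\alpha_2g'(z)=\alpha_3$, locate the grid cells of $z_-$ and $z_+$ by binary search. What remains is a piecewise linear equation of constant size. So $g$ is regular.

Now let $\sigma'$ attain the minimum at $z'$. Choose $z$ with $g'(z)=y'$, let $a$ and $z_\pm$ correspond to $z$, and set $\tau'=\frac12(f'(z_+)-f'(z_-))$. By (13), $\tau'\le\eta$, and either $\tau'=\eta$ or $a=\ell$.

Since $y'\pm\tau'=f'(z_\pm)$, we have $P(z,a)+Q(y',\tau')=zy'+a\tau'$. Therefore

$$g^*(y')=Q(y',\tau')+a(\eta-\tau')=Q(y',\tau')+\ell(\eta-\tau').$$

It follows that

$$g(z')+g^*(y')=P(z',\sigma')+Q(y',\tau')-\eta\sigma'+\ell(\eta-\tau').$$

This implies (11), and combining it with (5) gives (12). ∎

### C.1 Proof of Lemma 4.2

Let $(\bar z,\sigma,\bar y,\tau)$ be the state. Replace $f_i(a)$ by $f_i(\bar z_i+a)-\bar y_ia$. This moves both centers to $0$ and preserves the gap of every feasible tuple. For the analysis, also add constants so that $\min f_i=0$.

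Let $\Delta_i=P_i(0,\sigma_i)+Q_i(0,\tau_i)$. Then $\sum_i\Delta_i\le\Delta$, and (5) gives $\sigma_i\tau_i\le\Delta_i$.

Strong convexity of $f_i$ and $f_i^*$ bounds the radii, and the original centers, by $e^{O(L)}$. By (6), the radii are then at least $e^{-O(L)}$. So the shifts and rescalings used here preserve regularity.

The function $f_i(z)+f_i^*(y)-zy$ is nonnegative and convex in each variable. Its average over the four points $(\pm\sigma_i,\pm\tau_i)$ is $\Delta_i$. It is therefore at most $4\Delta_i$ on the rectangle they span. On that rectangle,

$$f_i(z)\le4\Delta_i,\qquad f_i^*(y)\le4\Delta_i,\qquad f_i(z)+f_i^*(y)\le5\Delta_i.\tag{14}$$

The second bound implies $f_i(z)\ge\tau_i|z|-4\Delta_i$ for every $z\in\mathbb R$.

*The residual problem.* Let $U=\{z/\sigma:z\in V\}$, $\nu=\sigma\tau/\langle\sigma,\tau\rangle$ and $K=4000J^2$. By (5) and (6),

$$5\Delta/K\le\langle\sigma,\tau\rangle\le\Delta,\qquad\nu\ge\pi/K.$$

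For $u=z/\sigma\in U$, the definition of $q_i$ and (6) give

$$u_i^2\le\frac{\mathrm{lev}_i(\tau/\sigma)}{\sigma_i\tau_i}\sum_j\sigma_j\tau_ju_j^2\le Kd\,\langle\nu,u^2\rangle.$$

So $(U,\nu)$ is $K$-balanced.

Let $g_i$ be the modified loss with targets $\ell_i,\eta_i$. The functions $a\mapsto g_i(\sigma_ia)/(\sigma_i\tau_i)$ satisfy (4) with $c_i=(4\Delta_i+\ell_i\eta_i)/(\sigma_i\tau_i)$, and $\langle\nu,c\rangle\le K$.

Apply Lemma 4.1 and undo the scaling. We obtain $z\in V$, $y\perp V$, and vectors $z',y'$ such that

$$|z-z'|\le\theta\sigma,\qquad|y-y'|\le\theta\tau,\qquad\sum_i\big(g_i(z_i')+g_i^*(y_i')\big)\le\theta\Delta,\qquad|\langle z',y'\rangle|\le\theta\Delta.$$

Take $\sigma',\tau'$ from Lemma C.1. Then

$$\mathcal G(z',\sigma',y',\tau')\le\Delta/4,\qquad\sum_i(\ell_i-\sigma_i')(\eta_i-\tau_i')\le2\theta\Delta.$$

*Restoring feasibility.* Return the tuple

$$\tfrac{19}{20}\,(z',\sigma',y',\tau')+\tfrac1{20}\,\big(19(z-z'),\ \sigma/2,\ 19(y-y'),\ \tau/2\big).$$

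Its centers are $\frac{19}{20}z$ and $\frac{19}{20}y$, so it is feasible. Its radii are at least $\sigma/40$ and $\tau/40$.

The boxes of the second summand lie inside the original boxes, so (14) bounds its gap by $5\Delta$. By convexity, the returned gap is at most $\Delta/2$.

A missed row has $\sigma_i'<\ell_i/2$ and $\tau_i'<\eta_i/2$. Hence the missed rows satisfy $\sum\ell_i\eta_i\le8\theta\Delta=\Delta/800$. ∎

### C.2 Proof of Lemma 4.3

The weights $D$ only increase. So $q(D)\le\hat q\le2q(D)$ in every round, and $\hat\sigma$ is nonincreasing. Moreover,

$$\sum_iD_i\hat\sigma_i^2\le3\mu,\qquad D_i\hat\sigma_i^2\ge\frac\mu{2n}.\tag{15}$$

*Each call is valid.* An open row has $\ell_i\eta_i=32\,\omega_iD_i\hat\sigma_i^2$. By (15), the rows with $\omega_i=1$ contribute at most $96\mu$.

An open row with $\omega_i>1$ was missed in the preceding round, and its product $\ell_i\eta_i$ has at most doubled since then. These rows contribute at most $2\mu$. Hence $\langle\ell,\eta\rangle\le98\mu\le\Delta/8$.

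*Every row closes.* A missed row has $\ell_i\eta_i\le\mu$, so (15) gives $\omega_i\le n/16$. Thus $\omega_i$ doubles fewer than $\log_2n$ times in succession.

If $D_i\sigma_i^2\ge4800\mu$, then (15) gives $\hat\sigma_i\le\sigma_i/40\le\sigma_i^+$, and the row closes. Initially, (6) gives $D_i\sigma_i^2\ge\mu/(6400nJ^2)$. So $D_i$ doubles $O(\log(nJ))$ times.

Every row therefore closes within $O(L^2)\le J$ rounds, and no weight $D_i$ changes in the last round. The same bounds keep $\ell$ and $\eta$ below $e^{O(L)}$.

*The output is a state.* The average of the $J$ tuples is feasible and has gap at most $\Delta/2$. Let $D$ and $\hat\sigma$ denote their final values.

The round in which row $i$ closed shows that its average primal radius is at least $\hat\sigma_i/J$.

If $D_i$ was ever doubled, the last such round shows that the average dual radius is at least $D_i\hat\sigma_i/J$. Otherwise $D_i=\tau_i/(3200\sigma_i)$. In the first round, (6) gives $D_i\hat\sigma_i^2\le2J^2\sigma_i\tau_i$, and this remains true afterwards. Hence $D_i\hat\sigma_i/J\le\tau_i/40$, which is again at most the average dual radius.

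Shrinking the radii to $\hat\sigma/J$ and $D\hat\sigma/J$ does not increase the gap. The ratio of the new radii is $D$, and their product is

$$\frac{D_i\hat\sigma_i^2}{J^2}\ge\frac\Delta{800J^2}\Big(\frac{\mathrm{lev}_i(D)}d+\pi_i\Big).$$

So (6) holds at level $\Delta/2$. The time bound follows from $J=\widetilde O(1)$. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1.2

Rescale so that $R=1$. We may assume $\varepsilon\le1$ and $f_i(0)=0$. Set $\varepsilon_0=\varepsilon/(10n)$.

Let $\phi_i$ linearly interpolate the oracle's subgradients of $f_i$ on $\varepsilon_0\mathbb Z$. On each grid cell, $|\phi_i-f_i'|$ is at most the increase of $\phi_i$ across the cell, almost everywhere. These increases sum to at most $2$. Hence $|\int_0^a\phi_i-f_i(a)|\le2\varepsilon_0$ for all $a$.

Replace $f_i(a)$ by $\int_0^a\phi_i+\varepsilon_0a^2/2$, so that Assumption 1 holds. An $(\varepsilon/2)$-optimal point for the new losses has original value at most

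$$h(x^*)+4n\varepsilon_0+n\varepsilon_0/2+\varepsilon/2\le h(x^*)+\varepsilon.$$

To construct a first state, estimate $q(\varepsilon_0\mathbf 1)$ by Fact 2.1 and set

$$\Delta=\frac{8n}{\varepsilon_0},\qquad z=y=0,\qquad\sigma_i^2=\frac\Delta8\Big(\frac{\hat q_i}d+\frac{\pi_i}{\varepsilon_0}\Big),\qquad\tau=\varepsilon_0\sigma.$$

Condition (6) holds. We have $f_i(a)\le|a|+\varepsilon_0a^2/2$ and $f_i^*(a)\le(1+|a|)^2/(2\varepsilon_0)$. Therefore

$$\mathcal G\le\sum_i\Big(2\varepsilon_0\sigma_i^2+\frac2{\varepsilon_0}\Big)\le\frac{3\Delta}4+\frac\Delta4=\Delta.$$

After $O(L)$ applications of Lemma 4.3, the gap is at most $\varepsilon/2$. The primal center of the last state is the required point. ∎

### D.2 Proof of Theorem 1.1

Let $\Gamma=h(x^{(0)})-B$. If $\Gamma\le\varepsilon$, return $x^{(0)}$. Otherwise work with the shifted losses, and put $z^*=A(x^*-x^{(0)})$.

By optimality, $y^*=f'(z^*)$ is orthogonal to $V$. Define

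$$\varphi_i(a)=f_i(a)-f_i(z_i^*)-y_i^*(a-z_i^*)\ge0.$$

The error of any $z\in V$ equals $\sum_i\varphi_i(z_i)$. In particular, $\varphi_i(0)\le\Gamma$. Set

$$r_i=\min\Big\{\frac1C,\sqrt{\frac\Gamma{f_i''(0)}}\Big\},\qquad G_i=\frac{3\Gamma}{r_i}.$$

*Locating the optimum.* Quasi-self-concordance gives

$$0\le\varphi_i(\pm r_i)\le\Gamma\pm r_i\varphi_i'(0)+e\Gamma/2,$$

so $|\varphi_i'(0)|\le G_i$.

Let $b_i'=\min\{|z_i^*|,1/C\}$. Then

$$\Gamma\ge\varphi_i(0)=\int_0^{z_i^*}a\,f_i''(a)\,da\ge\frac{f_i''(0)\,(b_i')^2}{2e},$$

so $b_i'\le3r_i$. Since $|z_i^*|\le(1+CR)b_i'$, we get $G_i|z_i^*|\le9(1+CR)\Gamma$.

*A Lipschitz problem.* Let $\tilde f_i'$ be $f_i'-f_i'(0)$ clipped to $[-2G_i,2G_i]$, and consider

$$\tilde h(z)=\langle f'(0),z\rangle+\sum_i\tilde f_i(z_i).$$

Scale row $i$ by $2G_i$, and represent the linear term by one additional row. All losses are now $1$-Lipschitz.

Since $\langle f'(0),z^*\rangle=\langle\varphi'(0),z^*\rangle$, every coordinate of the comparison point has size at most $18n(1+CR)\Gamma$. Theorem 1.2 therefore finds $z\in V$ with $\tilde h(z)\le\tilde h(z^*)+\varepsilon/9$, within the time claimed in Theorem 1.1.

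*Undoing the clipping.* We have $\tilde h(z)-\tilde h(z^*)=\sum_i\tilde\varphi_i(z_i)$. Here $\tilde\varphi_i(z_i^*)=0$, and $\tilde\varphi_i'$ is $\varphi_i'$ clipped to an interval containing $[-G_i,G_i]$. Each term is nonnegative.

Suppose that $z_i\ge z_i^*$; the other case is symmetric. Then

$$\int_{z_i^*}^{z_i}\min\{\varphi_i',G_i\}\le\tilde\varphi_i(z_i)\le\varepsilon/9\le G_ir_i.$$

So within $[z_i^*,z_i]$, the derivative $\varphi_i'$ exceeds $G_i$ only on a final segment of length at most $r_i$.

Integrating $|f_i'''|\le Cf_i''$ gives, on that segment,

$$\varphi_i''\le f_i''(0)+C\,|\varphi_i'-\varphi_i'(0)|\le(\varphi_i'+2G_i)/r_i.$$

By Grönwall's inequality, $\varphi_i'+2G_i\le3eG_i$ there, so $\varphi_i'\le9G_i$. Hence $\varphi_i(z_i)\le9\tilde\varphi_i(z_i)$ for every $i$. Summing over the rows shows that the error of $z$ is at most $\varepsilon$. ∎
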